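# Infinite-Armed Bernoulli Bandits with Wright–Fisher Drift: The Exact Asymptotic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many Bernoulli arms whose mean rewards are uniform on $[0,1]$, the two-target algorithm of Bonald and Proutière attains the optimal regret $\sqrt{2n}$ asymptotically, without ever returning to an arm. We ask what happens when the mean rewards move while their distribution stays uniform. We assume that they follow independent stationary Wright–Fisher diffusions, which run for one unit of time over a known horizon of $n$ steps. We prove that the minimum expected number of failures is then equivalent to
$$\frac1\kappa\sqrt{2n\ln n}\,\ln\ln n,\qquad \kappa=\int_0^1\sqrt{\frac{v-1-\ln v}{v}}\,dv\approx1.86 .$$
Two features of the static problem are lost in this model. Algorithms that never return to an arm have regret of order at least $n^{2/3}$. An oracle that reveals the mean reward at each failure lowers the optimal regret by an unbounded factor.

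## 1 Introduction

**Motivation.** The solution of the infinite-armed Bernoulli bandit by Bonald and Proutière [2] rests on two facts. First, an arm that misses a target can be forgotten. Second, one failure is, to first order, as good as full knowledge of the arm: their lower bound gives the player an oracle that reveals the parameter at the first failure, and their algorithm matches this bound without the oracle.

Do these facts come from the mean-reward distribution, or from the arms being frozen? To separate the two, we keep the uniform distribution and let each parameter drift, so slowly that it moves by a constant amount only over the whole horizon. We use the Wright–Fisher diffusion, the standard dynamics for a Bernoulli parameter with a beta distribution [3].

**Related work.** Berry et al. [1] showed that the static regret lies asymptotically between $\sqrt{2n}$ and $2\sqrt n$. The gap was closed in [2], and Chan and Hu [4] extended the sharp result to other rewards. Wang, Audibert and Munos [10] work with a pool of arms chosen in advance, as we do.

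Infinitely many changing arms have been studied under adversarial changes by Kim, Vojnović and Yun [5] and by Suk and Kim [9]. For the uniform distribution, the bounds of [9] include $V^{1/3}n^{2/3}+\sqrt n$ up to logarithmic factors, where $V$ is the total variation of the mean rewards. Inserting $V=O(\sqrt n)$ gives $n^{5/6}$.

The closest stochastic model is that of Slivkins and Upfal [8], who consider finitely many arms with Brownian mean rewards. We borrow their idea of leaving an arm alone for as long as it is unlikely to become competitive. Our lower bound uses a change of measure in the tradition of Lai and Robbins [6], applied here to the path of a parameter.

**Our contribution.** For the uniform distribution, Wright–Fisher drift and a known horizon, we give an algorithm (Proposition 1) and a matching lower bound over all algorithms (Theorem 2). Together they yield
$$\inf E(R_n)\sim \kappa^{-1}\sqrt{2n\ln n}\,\ln\ln n .$$
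Algorithms without recall, such as the two-target algorithm, have regret at least $(n^{2/3}-4)/6$ (Theorem 1). With the oracle, the regret drops to $O(\sqrt{n\ln n\ln\ln n})$ (Proposition 2), so the oracle argument of [2] cannot give the right order.

Here is the intuition. The square root of a small failure probability $x$ moves like the modulus of a planar Brownian motion. Rejected arms therefore come back, and $x$ changes by a constant factor in time of order $x$. Suppose we spend $h$ failures on an arm during such a period. Then the arm slips to $0$ unnoticed with probability about $e^{-\kappa\sqrt h}$. There are $\frac12\ln n$ relevant scales of $x$, so this probability must be below $1/\ln n$, which gives $h=(\ln\ln n/\kappa)^2$. Watching $K$ arms costs $\frac12Kh\ln n$, and playing the best of them costs $n/K$. Optimizing over $K$ gives the result.

## 2 Model

Arm $k=1,2,\dots$ has mean reward $\theta_k(\tau)$ at time $\tau\in\mathbb R$. The failure probabilities $x_k=1-\theta_k$ are independent stationary solutions of
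$$dx=(1-2x)\,d\tau+\sqrt{2x(1-x)}\,dW .$$
This diffusion is reversible and its stationary law is uniform on $[0,1]$. We call $x_k(\tau)$ the *position* of arm $k$.

Step $t=1,\dots,n$ takes place at time $t/n$. The algorithm selects an arm $I_t$ from past rewards and independent randomness, and suffers a failure with probability $x_{I_t}(t/n)$. The regret $R_n$ is the number of failures. The algorithm knows $n$ and the model.

Without loss of generality, new arms are taken in the order $1,2,\dots$ The first pull of an arm fails with probability $1/2$, so the expected number of arms used is at most $2E(R_n)$.

We write $\mathcal F_\tau$ for the history up to time $\tau$, including all positions, and we set
$$L=\ln n,\qquad \lambda=\ln L,\qquad \varphi(v)=v-1-\ln v,\qquad\text{so that}\quad \kappa=2\int_0^1\sqrt{\varphi(y^2)}\,dy .$$
Limits are for $n\to\infty$. The constants $c,C>0$ may change from line to line and may depend on fixed parameters.

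## 3 Preliminary results

Let $P_x$ be the law of the diffusion started at $x$, and let $p_s(x,y)$ be its transition density. Write $x=\sin^2\rho$ with $\rho\in[0,\pi/2]$. Let $Z$ be a planar Brownian motion with $E|Z_s-Z_0|^2=s$.

**Lemma 1** *For $0<s\le2$ and $a>0$,*
$$p_s(x,y)\le \frac Cs\,e^{-c(\sqrt x-\sqrt y)^2/s},\qquad P_x(x(s)\le y)\le\frac{Cy}{x\vee s},\tag{1}$$
$$P_x\Big(\sup_{\sigma\le s}\big|\sqrt{x(\sigma)}-\sqrt x\big|\ge a\Big)\le Ce^{-ca^2/s}.\tag{2}$$
*On paths of duration $s$ that stay below $r\le1$, the law of $\rho$ has density $e^{O(r^2+s)}$ with respect to that of $|Z|$ started at the same point. Finally, for fixed $\delta>0$, uniformly in $x$, in $y\le L/\sqrt n$ and in $s\in[n^{-1/2+\delta},n^{-\delta}]$,*
$$P_x(x(s)\le y)\le(1+o(1))\frac ys e^{-x/s}+n^{-10}.\tag{3}$$

*Proof.* By Itô's formula,
$$d\rho=\tfrac12\cot(2\rho)\,d\tau+\tfrac1{\sqrt2}dW,\qquad d|Z|=\frac{d\tau}{4|Z|}+\tfrac1{\sqrt2}dW .$$
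Thus $2\rho$ is the colatitude of a Brownian motion on the unit sphere. The heat kernel of the sphere at distance $d$ is at most $Cs^{-1}e^{-cd^2/s}$ for $s\le 2$ [7]. This gives the first bound in (1). The second follows by treating $y\le x/4$ and $y>x/4$ separately.

The drift of $\rho$ is smaller than that of $|Z|$. By rotation invariance, the distance of the spherical motion from its starting point is therefore dominated by $2|Z-Z_0|$, which gives (2).

The difference between the two drifts is a smooth odd function on $[-1,1]$. Girsanov's theorem, with the stochastic integral evaluated by Itô's formula, gives the density.

For (3), the paths that end below $y$ but exceed $sL^2$ have probability at most $n^{-10}$ by (2). On the other paths we may replace $\rho$ by $|Z|$. The Gaussian density is then $(1+o(1))e^{-x/s}/(\pi s)$ throughout the target disc, whose area is $(1+o(1))\pi y$. ∎

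The next lemma bounds a run of successes, however its pulls are spread over time.

**Lemma 2** *Fix an algorithm, an arm $k$ and a time $\tau\in[0,1]$. Let $N$ be the number of pulls of arm $k$ after $\tau$, up to and including its next failure (or up to the horizon). Let $Y$ be its position at this failure, with $Y=\infty$ if there is none. For $j\ge1$ and $a\le1$,*
$$P(N>j\mid\mathcal F_\tau)\le\frac C{j\,x_k(\tau)},\qquad P(Y\le a\mid \mathcal F_\tau)\le\frac{Ca}{x_k(\tau)} .$$

*Proof.* Let $\sigma_1<\sigma_2<\cdots$ be the times at which arm $k$ would be pulled if it returned only successes after $\tau$. Given $\mathcal F_\tau$, they are independent of the future of arm $k$, so we condition on them. By convexity and (1),
$$P(N>j)\le E\,e^{-\sum_{i\le j}x_k(\sigma_i)}\le\frac1j\sum_{i\le j}E\,e^{-jx_k(\sigma_i)}\le\frac C{j\,x_k(\tau)} .$$
Each pull yields a failure at a position below $a$ with probability at most $Ca^2/x_k(\tau)$. Taking $j=\lceil1/a\rceil$ gives the second bound. ∎

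## 4 Algorithms without recall

**Theorem 1** *Any algorithm that never returns to an arm it has left satisfies $E(R_n)\ge(n^{2/3}-4)/6$.*

*Proof.* Let $\varepsilon=n^{-1/3}$ and $f(x)=e^{-x/\varepsilon}/\varepsilon$. Then
$$x(1-x)f''+(1-2x)f'\le e^{-x/\varepsilon}\big(3x\varepsilon^{-3}-\varepsilon^{-2}\big)\le n(4x-\varepsilon).$$
Hence $f(x_k)+n\int(\varepsilon-4x_k)\,d\tau$ is a supermartingale. Start it one step before the first pull of arm $k$, where $x_k$ is uniform and $Ef(x_k)\le1$. Stop it at the last pull of this arm. Within one step, the conditional mean of $x_k$ moves by at most $1/n$. Summing over the arms used,
$$n(\varepsilon-4/n)-4E(R_n)\le E(\text{number of arms used})\le2E(R_n).\qquad∎$$

## 5 Algorithms with recall

### 5.1 The watch-list algorithm

The algorithm has two fixed parameters, $\delta\in(0,1/10)$ and $\eta>0$. Set
$$h=\frac{e^{2\delta}}{\kappa^2},\qquad \omega=\lambda^{1/10},\qquad K=\Big\lceil\frac1\lambda\sqrt{\frac{2n}{hL}}\Big\rceil,\qquad w=\frac1n\Big\lfloor\frac n{\omega K}\Big\rfloor,\qquad u_0=\frac{\omega L}K,$$
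$$m_1=\lceil\omega\lambda\rceil,\qquad m_2=\lceil h\eta\lambda\rceil,\qquad B=\lceil\omega^2\rceil .$$
Only arms $1,\dots,K$ are used. Time is cut into *frames* of duration $w$. The *levels* are the numbers $u=u_0e^{j\delta}\le1$, $j\ge0$. Level $u$ has a period of $d_u=\lfloor\eta u/(\lambda w)\rfloor$ frames, whose duration is $\Delta_u=d_uw\sim\eta u/\lambda$.

There are two kinds of test.

- **Long test.** Play the arm until its $m_1$-th failure, for at most $\lceil m_1/w\rceil$ pulls. If this takes $N$ pulls, the *estimate* is $\hat x=m_1/N$.
- **Short test at level $u$.** Play the arm until its $m_2$-th failure, for at most $\lfloor m_2/u\rfloor$ pulls. The arm *reaches its target* if it has fewer than $m_2$ failures.

Every arm takes a long test in the first frame. After a long test there are two cases.

1. If $\hat x<e^\delta u_0$, the arm is a *candidate* for this frame. It takes another long test in the next frame.
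2. Otherwise it is *watched* at the largest level $u\le e^{-\delta}\hat x$. It takes short tests in the frames whose index is a multiple of $d_u$, starting at least $d_u$ frames after the long test. The watch ends when the arm reaches its target or completes $B$ short tests. A long test follows in the next frame.

Each frame begins with the tests that are due. Its remaining steps go to the candidate with the smallest estimate, or to arm 1 if there is no candidate. The rewards of these steps are ignored. If the tests ever overflow a frame, the algorithm continues arbitrarily.

### 5.2 Regret analysis

We analyse the version in which overflowing tests are completed instantly at the end of the frame, and we show below that this makes no difference.

Each test reads a *stack* of independent uniform variables. A pull fails when its variable is below the current position. Each arm has one stack for its $i$-th long test, $i\ge1$, and one stack per frame for short tests. For a given arm and frame, $x_-$ and $x_+$ denote the minimum and maximum position during the frame.

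For a long stack, let $N(z)$ be the index of its $m_1$-th entry below $z$. Call the stack *accurate* if $e^{-\delta}z\le m_1/N(z)\le e^\delta z$ for all $z\in[1/n,1]$. By Chernoff's bound on a geometric grid, a stack is inaccurate with probability at most $CLe^{-cm_1}\le L^{-100}$. An accurate stack gives
$$e^{-\delta}x_-\le\hat x\le e^\delta(x_+\vee w).\tag{4}$$

**Lemma 3** *Let $\eta$ be small enough, given $\delta$. For each time $\tau\in(0,1]$ and each arm $k\le K$, there is an event $G_k\subset\{x_k(\tau)\le2L/K\}$, determined by the path and the stacks of arm $k$, such that:*

- *$P(G_k\mid x_k(\tau)=y)\ge1-o(1)$, uniformly in $\tau$ and in $y\le2L/K$;*
- *on $G_k$, the arm is a candidate in the frame of $\tau$, with $\hat x\le e^{2\delta}x_k(\tau)+o(1/K)$.*

*Proof.* Drop the index $k$ and condition on $x(\tau)=y$. By reversibility, the path has law $P_y$ in both directions of time. We first require that:

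(a) the first $L^{11}$ long stacks are accurate;

(b) $|\sqrt{x(\sigma)}-\sqrt{x(\sigma')}|\le L\sqrt{|\sigma-\sigma'|\vee w}$ on $[0,2]$;

(c) $\int_0^2d\sigma/(x(\sigma)\vee w)\le L^3$;

(d) $\sqrt{x_+}\le\sqrt y+\omega^{1/4}\sqrt w$ in the frame of $\tau$.

These hold with probability $1-o(1)$. For (b) and (d) use (2). The integral in (c) has mean $O(L^2)$ by (1).

Under (a)–(c), every long test of the arm is accurate. To see this, consider an accurate test in a frame starting at $\sigma$, and put $z=x(\sigma)\vee w$. The frame of the next long test does not start before $\sigma+z/L^5$. This is clear if $z\le L^5w$. Otherwise (b) and (4) show that the arm is watched at a level above $z/2$. By (b), the interval $[\sigma,\sigma+z/L^5]$ contributes at least $L^{-7}/4$ to the integral in (c). So there are at most $4L^{10}$ long tests.

It remains to exclude that a watch hides the arm at time $\tau$. Fix a level $u$ and write $\Delta=\Delta_u$. Let
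$$Y_\sigma=\sqrt{x(\tau-\sigma)/u},\qquad T=\inf\{\sigma\ge 0:Y_\sigma=1\}.$$
Let $H_u$ be the following event: $T\le(B+2)\Delta$, and in each frame inside $[\tau-T+\Delta,\tau)$ whose index is a multiple of $d_u$, at least $m_2$ of the first $\lfloor m_2/u\rfloor$ entries of the short stack are below $x_+$.

If the arm takes no long test in the frame of $\tau$, it is being watched at some level $u$. By (4), its position was at least $u$ at some time in the frame where this watch began. It has missed every target between that frame and the current one. So $H_u$ occurs.

To bound $P(H_u)$, choose $a>0$ and a smooth function $g\ge0$, compactly supported in $(0,1-a)$, with
$$g(z)^2\le\varphi((z+a)^2),\qquad 2\int_0^1g\ge\kappa e^{-\delta/2}.$$
By (2), $Y$ oscillates by more than $a$ on some subinterval of $[0,(B+2)\Delta]$ of length $\Delta$ with probability at most $CBL^{-ca^2/\eta}$, where $c$ is absolute. This is below $L^{-2}$ for small $\eta$.

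Given any other path, Chernoff's bound shows that each frame in the definition of $H_u$ contributes a factor at most $e^{-m_2\varphi(x_+/u)}$. The periods that begin with these frames cover $[\tau-T,\tau]$ except for a length $3\Delta$. Moreover $m_2/\Delta\ge h\lambda^2/u$. The product of the factors is therefore at most
$$\exp\Big(-\frac{h\lambda^2}u\int_0^Tg(Y_\sigma)^2d\sigma+3h\eta\lambda\|g\|_\infty^2\Big).\tag{5}$$

By Itô's formula, $dY=\frac{1-3x}{4uY}d\sigma+d\mathcal M$, where $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle\le d\sigma/(2u)$. Since $Y_0=o(1)$, applying Itô's formula to a primitive of $g$ gives
$$\int_0^Tg(Y)\,d\mathcal M=\int_0^1g+O(B/\lambda)\qquad\text{on }\{T\le(B+2)\Delta\}.$$
The process $\exp\big(2\lambda\sqrt h\int g\,d\mathcal M-\frac{h\lambda^2}u\int g^2d\sigma\big)$ is a supermartingale. Hence the expectation of (5) on $\{T\le(B+2)\Delta\}$ is at most
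$$\exp\big(-\lambda e^{\delta/2}+3h\eta\lambda\|g\|_\infty^2+O(B)\big)\le L^{-1-\delta/4}$$
for small $\eta$. There are $O(L)$ levels, so with probability $1-o(1)$ no $H_u$ occurs.

Let $G_k$ be the event that $x(\tau)\le 2L/K$, that (a)–(d) hold and that no $H_u$ occurs. The bound on $\hat x$ follows from (4) and (d). It is below $u_0$, so the arm is a candidate. ∎

**Proposition 1** *For each $\delta\in(0,1/10)$ and each small enough $\eta$, the watch-list algorithm satisfies*
$$\limsup_{n\to\infty}\frac{E(R_n)}{\sqrt{2n\ln n}\,\ln\ln n}\le\frac{e^{5\delta}}\kappa .$$

*Proof. Overflow.* A test is no longer than a long test run on the same stack at the constant position $x_-$. Unused stacks are independent of the past and of the paths. So the number of test pulls in a frame is dominated by a sum of $K$ independent variables $V_k\le\bar V=\lceil m_1/w\rceil$. By (2), $P(x_-\le z)\le C(z+w)$, whence $EV_k\le Cm_1L$. Therefore
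$$P\Big(\sum_k V_k>nw\Big)\le\exp\Big(\frac{2K\,EV_1-nw}{\bar V}\Big)\le\exp\big(CL-cL\lambda/\omega^3\big)\le n^{-10}.$$
Overflows thus change the expected regret by $o(1)$.

*Tests.* Fix an arm. A *cycle* runs from the start of the frame of one long test to the start of the frame of the next. Its tests cause at most $m_1+Bm_2\sim Bh\eta\lambda$ failures.

By stationarity, the expected number of cycles that start at a position below $2u_0$ is $O(u_0/w)$. These cycles cost $O(\omega^4L\lambda)=o(L\lambda^2)$.

Now let a cycle start at a position $x\ge2u_0$. With conditional probability $1-o(1)$, uniformly, all of the following hold:

- the position remains $(1+o(1))x$ during a time $(B+2)\eta x/\lambda=o(x)$;
- $\hat x\sim x$, so the level satisfies $e^{-2\delta}-o(1)\le u/x\le e^{-\delta}+o(1)$;
- all $B$ targets are missed, since each is reached with probability at most $e^{-cm_2}$.

The integral of $1/(x(\sigma)\vee w)$ over the cycle is then at least $(e^{-2\delta}-o(1))B\eta/\lambda$. We let the last cycle run to its end, which comes before time $1+o(1)$. The total integral has mean $(1+o(1))L/2$. So the tests of all arms cost at most $(e^{2\delta}+o(1))Kh\lambda^2L/2$.

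*Remaining steps.* Fix a time $\tau$, and let $x^*$ be the position at $\tau$ of the arm selected in that frame. Let $y^*$ be the minimum of $x_k(\tau)$ over the arms for which $G_k$ occurs. The arms have independent paths and stacks, so Lemma 3 gives
$$P(y^*>y)\le e^{-(1-o(1))Ky}\qquad\text{for }y\le2L/K.$$
In particular, some $G_k$ occurs except with probability $1/n$. In that case,
$$x^*\le e^{4\delta}y^*+o(1/K)+\sum_{k\text{ candidate}}\big(x_k(\tau)-e^{2\delta}\hat x_k\big)^+ .$$

We bound the term of one arm in this sum. With an accurate stack it is at most $(x(\tau)-e^\delta x_-)^+$, whose mean is at most $\int_0^1Cxe^{-cx/w}dx=O(w^2)$ by (2). Inaccurate stacks with $x(\tau)\le Lu_0$ contribute at most $(Lu_0)^2L^{-100}$. An arm with $x(\tau)>Lu_0$ is a candidate with probability at most $n^{-10}$, by (2) and Chernoff's bound. The whole sum therefore has mean $o(1/K)$, and $Ex^*\le(e^{4\delta}+o(1))/K$.

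Altogether,
$$E(R_n)\le(e^{4\delta}+o(1))\Big(\frac nK+\frac{Kh\lambda^2L}2\Big)\sim e^{4\delta}\lambda\sqrt{2hnL}.\qquad∎$$

### 5.3 Lower bound

Fix $\delta\in(0,1/20)$ and any algorithm, and write $R=E(R_n)$. We may assume that $R\le C\lambda\sqrt{nL}$, since otherwise there is nothing to prove. Set
$$\xi=\lambda^2\sqrt{L/n},\qquad M=L^{20},\qquad K_0=\lceil L^2\sqrt n\rceil .$$
By Markov's inequality, only the first $K_0$ arms are used, except with probability $O(1/L)$. All sets of arms below are restricted to $k\le K_0$.

We need two technical results. The first says that a good arm is not found by luck: it must have failed on every time scale of its recent past.

**Lemma 4** *Call step $t$ $s$-lucky if $x_{I_t}(t/n)\le\xi$ and arm $I_t$ had no failure at a position at least $s$ during $[t/n-Ms,\,t/n-s]$. Uniformly in $s\in[n^{-1/2+\delta},n^{-\delta}]$, the expected fraction of $s$-lucky steps is $O(1/L)$.*

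*Proof.* Let $b=Ms/2$. The steps before time $b$ are negligible. Fix $k\le K_0$ and a multiple $\tau$ of $b$, and take $N,Y$ as in Lemma 2. A lucky step of arm $k$ in $(\tau+b,\tau+2b]$ falls into one of three cases.

- It comes no later than the first failure of arm $k$ after $\tau$. Since $x_k(\tau)$ is uniform, the expected number of such steps is at most $EN\le CL^2$.
- It comes after this failure and $Y\le L^{10}s$. This event has probability at most $CL^{11}s$. By (1), the arm then spends on average at most $C\xi nL$ further steps below $\xi$.
- We have $Y>L^{10}s$, and the arm falls to $\xi$ within time $s$ of the failure. This has probability at most $n^{-10}$ by (2).

Summing over $k$ and dividing by $nb$ gives $O\big(K_0L^2/(nb)+K_0\xi L^{12}/M\big)=O(1/L)$. ∎

The second result constructs the least detectable descent to $0$. Choose a decreasing, absolutely continuous function $\psi$ on an interval $[0,H]$, with $\psi(0)=1$, $\psi(H)=0$ and
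$$\int_0^H\psi'^2\le\frac12+\delta,\qquad\int_0^H\varphi(\psi^2)\le\frac{\kappa^2}2+\delta .$$
To obtain it, go linearly from $1$ to a point close to $1$ in unit time, then follow $\psi'=-\sqrt{\varphi(\psi^2)}/\kappa$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version.

**Lemma 5** *Let $u\in[n^{-1/2+\delta/3},n^{-\delta}]$, $D=Hu/\lambda$ and $x=(1+o(1))u$. There is a law $Q$ of paths $x'$ on $[0,D]$, with $x'(D)\le\xi$ almost surely, such that*
$$\mathrm{KL}(Q\,\|\,P_x)\le\ln(u/\xi)+\big(\tfrac12+\delta+o(1)\big)\lambda$$
*and, uniformly in $\sigma<D$ and in $z=(1+o(1))u$,*
$$E_Q\,\mathrm{kl}\big(z,x'(\sigma)\big)\le z\big(\varphi(\psi(\lambda\sigma/u)^2)+o(1)\big).$$

*Proof.* Let $\rho_0=\arcsin\sqrt x$ and $f(\sigma)=\rho_0\psi(\lambda\sigma/u)$. In the complex plane, put
$$Z'_\sigma=f(\sigma)+\frac\sigma D\zeta+\beta_\sigma,\qquad x'=\sin^2|Z'| .$$
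Here $\zeta$ is uniform on the disc of radius $\sqrt\xi$. The process $\beta$ is an independent bridge of $Z$ from $0$ to $0$, conditioned on $\sup|\beta|\le\sqrt u$. This last event is rotation invariant and has probability $1-o(1)$.

We compute the entropy of $Z'$ relative to $Z$ started at $\rho_0$. The endpoint contributes $\ln(D/\xi)+\rho_0^2/D+o(1)$. By the Cameron–Martin formula, the bridge contributes $\int f'^2-\rho_0^2/D+o(1)$, since the term linear in $\beta$ has mean zero by symmetry. Taking the modulus does not increase entropy. By Lemma 1, replacing $|Z|$ by $\rho$ changes it by $o(1)$. As $\int f'^2=(1+o(1))\lambda\int\psi'^2$ and $D\le u$, the first bound follows.

The noise $Z'_\sigma-f(\sigma)$ is rotation invariant. Hence $Ex'\le f^2+o(u)$, and $E\ln x'\ge\ln f^2-O(u)$ because $\ln|\cdot|$ is subharmonic. Since $z$ and $x'$ are $O(u)$,
$$\mathrm{kl}(z,x')\le z\ln(z/x')+x'-z+O(u^2).$$
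Its expectation is thus at most $z\varphi(f^2/z)+o(u)$, which gives the second bound. ∎

**Theorem 2** *Every algorithm, which may depend on $n$, satisfies*
$$\liminf_{n\to\infty}\frac{E(R_n)}{\sqrt{2n\ln n}\,\ln\ln n}\ge\frac1\kappa .$$

*Proof. Step 1: the population.* For $s_0\in[n^{-2\delta},n^{-\delta}]$, let $S(\tau)$ be the set of arms that failed at a position at least $s_0$ during $[\tau-Ms_0,\tau]$. Define $S'(\tau)$ in the same way, with $2M$ in place of $M$.

By (1), after such a failure the arm spends an expected time at most $C\xi\lambda$ below $\xi$ during the next $2Ms_0$ units of time. This expectation is below $n^{-10}$ if the position exceeded $M^2s_0$. There are $cL/\lambda$ disjoint bands $[s_0,M^2s_0]$, so we can fix $s_0$ whose band receives at most $C\lambda R/L$ failures on average. Then
$$\int_0^2E\,\#\{k\in S'(\tau):x_k(\tau)\le\xi\}\,d\tau\le C\xi\lambda^3\sqrt{n/L}.\tag{6}$$

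Say that arm $k$ is *followed* at time $\tau$ if $k\in S(\tau)$ and it failed during $[\tau-M^2x_k(\tau),\tau]$. With $u_-=n^{-1/2+\delta/2}$ and $u_+=n^{-5\delta/2}$, define
$$\Phi=\int_0^1E\sum_{k\text{ followed at }\tau}\frac{1_{\{u_-\le x_k(\tau)\le u_+\}}}{x_k(\tau)}\,d\tau,\qquad K'=\frac{\Phi+n^{1/2-\delta/3}}{(\frac12-5\delta)L}.$$
The number $K'$ plays the role of the size of the pool.

*Step 2: following few arms is costly.* Let $s\in J=[n^{-1/2+\delta},n^{-3\delta}]$ and $\tau=t/n-s$. Suppose that $x_{I_t}(t/n)\le\xi$. Then $I_t$ is followed at $\tau$, unless $I_t>K_0$, or step $t$ is $s$-lucky or $s_0$-lucky, or $x_{I_t}(\tau)<s/M$. By (1), the last case has probability at most $CK_0\xi/M$. By Lemma 4, these exceptions have probability $O(1/L)$ on average over $t$.

Given $\mathcal F_\tau$, the followed arms move independently. Let $y\le\xi$. By (3), the probability that none of them is below $y$ at time $t/n$ is at least
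$$E\exp\Big(-(1+o(1))\,y\sum_{k\text{ followed at }\tau}\frac1se^{-x_k(\tau)/s}\Big)-n^{-5}.$$

Now average over $t$ uniformly, and over $s\in J$ with density proportional to $1/s$. The normalizing constant of this density is $(\frac12-4\delta)L$. Up to this constant, an arm at position $x$ at time $\tau$ receives the weight
$$\frac1n\sum_{t:\ s=t/n-\tau\in J}s^{-2}e^{-x/s}.$$
For $x\in[u_-,u_+]$, this Riemann sum is at most $(1+o(1))/x$. By stationarity, the other positions contribute $O(K_0n^{-\delta/2})$ in total. Jensen's inequality shows that the average of $P(x_{I_t}(t/n)>y)$ is at least $e^{-yK'}-O(1/L)$. Integrating over $y$,
$$\sum_tE\big(x_{I_t}(t/n)\wedge\xi\big)\ge\frac n{K'}\big(1-e^{-\xi K'}\big)-o(\lambda\sqrt{nL}).\tag{7}$$

*Step 3: following many arms is costly.* Let $\varepsilon=\lambda^{-1/8}$. Fix $u\in[u_-/2,2u_+]$, a time $\tau\in[0,1]$ and an arm $k$. Put $D=Hu/\lambda$ and $\tau'=\tau+D$. We condition on $\mathcal F_\tau$ and work on the event
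$$\{k\text{ is followed at }\tau,\ \ |\ln(x_k(\tau)/u)|\le\varepsilon\}.\tag{8}$$
Let $A$ be the event that arm $k$ has no failure in $(\tau'-u/M,\tau']$, and let
$$q=P(A,\ x_k(\tau')\le\xi\mid\mathcal F_\tau).$$

Write $x=x_k(\tau)$. Let $P^\circ$ be $P_x$ conditioned on the path staying in $U=\{z:|\ln(z/u)|\le\varepsilon+\varepsilon^2\}$ for a time $D$. By (2), this event has probability $1-o(1)$. Consider two laws for a pair of paths $(x^\circ,x')$ together with the observations made during $(\tau,\tau']$.

- Under $\mu_1$, the paths have law $P^\circ\otimes Q$ and the rewards of arm $k$ are generated by $x^\circ$.
- Under $\mu_2$, the paths have law $P^\circ\otimes P_x$ and the rewards of arm $k$ are generated by $x'$.

The algorithm and the other arms are unchanged. Under $\mu_1$, the path $x'$ is independent of $x^\circ$ and of the observations. The chain rule and Lemma 5 give
$$\mathrm{KL}(\mu_1\|\mu_2)\le\ln(u/\xi)+\big(\tfrac12+\delta+o(1)\big)\lambda+(1+o(1))\,\Sigma,$$
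where
$$\Sigma=E\Big(\sum_\sigma x_k(\tau+\sigma)1_{\{x_k(\tau+\sigma)\in U\}}\big(\varphi(\psi(\lambda\sigma/u)^2)+o(1)\big)\,\Big|\,\mathcal F_\tau\Big).$$
The sum runs over the times $\tau+\sigma\in(\tau,\tau']$ at which arm $k$ is pulled.

In the other direction, we use the Donsker–Varadhan inequality $\mathrm{KL}(\mu_1\|\mu_2)\ge\mu_1(F)-\ln\mu_2(e^F)$. Take $F=(1-\delta)\lambda1_A$ on $\{x'(D)\le\xi\}$ and $F=-\infty$ elsewhere. By (1), $\mu_2(e^F)\le C\xi/u+L^{1-\delta}q$. Since $\ln v\le v$,
$$\mathrm{KL}(\mu_1\|\mu_2)\ge(1-\delta)\lambda\big(1-2P(A^c\mid\mathcal F_\tau)\big)+\ln(u/\xi)-C-L^{1-\delta}uq/\xi .$$
Comparing the two bounds, we obtain on the event (8):
$$\big(\tfrac12-2\delta-o(1)\big)\lambda\le(1+o(1))\,\Sigma+2\lambda P(A^c\mid\mathcal F_\tau)+L^{1-\delta}uq/\xi .\tag{9}$$

Take the expectation of (9) on the event (8), sum over $k$, and integrate with respect to $d\tau\,du/(2\varepsilon u^2)$. The left side gives at least $(\frac12-2\delta-o(1))\lambda\Phi$. We bound the three terms on the right in turn.

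- Let $R_+$ be the expected number of failures at positions above $u_-/4$. For a given pull, the integral over $\tau$ gives a factor at most $(\kappa^2/2+\delta+o(1))u/\lambda$. The remaining integral of $du/(2\varepsilon u)$ is at most $1+\varepsilon$. The first term thus contributes at most $(\kappa^2/2+\delta+o(1))R_+/\lambda$.
- We have $\sum_k\int P(A^c)\,d\tau\le Ru/M$. The second term contributes $O(\lambda RL/(\varepsilon M))=o(\sqrt{nL})$.
- On the events (8) and $A$, arm $k$ belongs to $S'(\tau')$, and at time $\tau'$ the time since its last failure lies in $[u/M,3M^2u]$. For given $k$ and $\tau'$, this confines $\ln u$ to an interval of length $O(\lambda)$. In other words, descents from distant scales are disjoint events. By (6), the third term contributes at most $CL^{1-\delta}(\lambda/\varepsilon)\lambda^3\sqrt{n/L}=o(\sqrt{nL})$.

It follows that
$$R_+\ge(1-O(\delta))\frac{\lambda^2LK'}{2\kappa^2}-o(\lambda\sqrt{nL}),\tag{10}$$
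where the constant in $O(\delta)$ is absolute.

*Step 4: conclusion.* Since $\xi=o(u_-)$, we can add (7) and (10):
$$R\ge\frac n{K'}\big(1-e^{-\xi K'}\big)+(1-O(\delta))\frac{\lambda^2LK'}{2\kappa^2}-o(\lambda\sqrt{nL}).$$
If $\xi K'\le\sqrt\lambda$, the first term is at least $c\lambda^{3/2}\sqrt{nL}$, which contradicts our assumption on $R$. So $e^{-\xi K'}\to0$. The inequality of arithmetic and geometric means gives $R\ge(1-O(\delta)-o(1))\lambda\sqrt{2nL}/\kappa$, and $\delta$ is arbitrary. ∎

## 6 The oracle

Suppose now that the current position of the played arm is revealed at each failure. For frozen arms, this is the oracle of [2].

**Proposition 2** *With this oracle, some algorithm satisfies $E(R_n)=O(\sqrt{n\ln n\ln\ln n})$.*

*Proof.* Take $K=\lceil\sqrt{n/(L\lambda)}\rceil$, and define $w$ and $u_0$ from $K$ as in Section 5.1. A test now plays an arm until its first failure, for at most $\lceil1/w\rceil$ pulls. The estimate $\hat x$ is the revealed position, or $w$ if there is no failure. If $\hat x<u_0$, the arm is a candidate and is tested again in the next frame. Otherwise its next test comes $\lfloor\eta\hat x/(\lambda w)\rfloor$ frames later. The rest of the algorithm is unchanged. We follow the three parts of the proof of Proposition 1.

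A frame overflows with probability at most $\exp(CL-cL\lambda/\omega^2)\le n^{-10}$.

Each cycle costs at most one failure. An arm has on average $O(u_0/w)=o(L\lambda)$ cycles that start below $2u_0$. Any other cycle contributes at least $\eta/(2\lambda)$ to $\int d\sigma/(x\vee w)$, with conditional probability $1-o(1)$. So the tests cost $O(KL\lambda)$.

Suppose that an arm with $x(\tau)\le2L/K$ is not tested in the frame of $\tau$. Then, for some $j\ge0$, its position was at least $2^ju_0$ at some point during the previous $2^{j+1}\eta u_0/\lambda$ units of time. This condition involves only its own path. By (2), it has conditional probability at most $CLe^{-c\lambda/\eta}=o(1)$ for small $\eta$.

Let $G_k$ be the event that $x_k(\tau)\le2L/K$, that this condition fails, and that condition (d) of Lemma 3 holds. These events have the two properties stated in that lemma. Moreover, a test either gives $\hat x\ge x_-$ or has no failure, and the latter has probability at most $e^{-x_-/w}$ given the path. So each arm contributes $O(w^2)$ to the mean of $\sum_k(x_k(\tau)-2\hat x_k)^+$. As before, the remaining steps cost $O(n/K)$.

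The total is $O(KL\lambda+n/K)=O(\sqrt{nL\lambda})$. ∎

## 7 Conclusion

Under Wright–Fisher drift, the uniform infinite-armed bandit keeps the exponent $1/2$ of the static problem, provided that rejected arms are watched. The constant $\kappa$ measures how well a fast descent can hide behind a few unlucky failures. Our results are asymptotic, and the error terms in the proofs decay only like powers of $\ln\ln n$.

We have not treated unknown horizons, or the tails $P(\theta>1-x)\sim\alpha x^\beta$ with $\beta\ne1$ considered in [2]. For the corresponding Wright–Fisher diffusions, $\sqrt x$ behaves near $0$ like a Bessel process of dimension $2\beta$. The uniform distribution thus lies at the boundary between recurrence and transience, and we expect the logarithmic factors to be specific to $\beta=1$.
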